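# Tight bounds for deterministic online metric concentrator location with a fixed or unrestricted number of levels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-level concentrator location problem, every client needs a path through $k$ open facilities, one on each level. Facilities have opening costs. A link costs its length and is paid for once, however many clients use it. We assume that the lengths form a metric, that $n$ clients arrive one at a time, and that purchases are irrevocable. The problem contains online facility location and the online metric Steiner tree problem with a bound on the depth.

We determine the optimal competitive ratio in two cases. For each fixed $k$ it is $\Theta(\log n/\log^{(k+1)}n)$, with or without randomization, where $\log^{(i)}$ is the $i$-fold iterated logarithm and the constants depend on $k$. When $k$ is unrestricted, the optimal deterministic ratio is $\Theta(\log n\,\log\log n/\log\log\log n)$. Both upper bounds come from deterministic polynomial-time algorithms. Both lower bounds hold for bounded-depth Steiner trees in ultrametrics.

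## 1 Introduction

In a multi-level location problem, goods or messages reach each client through a sequence of $k$ facilities, and a basic question is how much harder the problem becomes as $k$ grows. Aardal, Chudak, & Shmoys [1] considered metric instances in which each client pays for the length of its own path. They obtained a performance guarantee of 3 for every $k$, and raised the question of other assumptions on the objective function. For their objective, additional levels cost little even if the clients arrive online. Treating each path as one facility changes the optimum by a factor of at most 3, and leaves a one-level metric instance; see Ageev, Ye, & Zhang [2] for this path reduction.

The reduction breaks down if a link is a cable, which is paid for once and then shared. This objective defines the *$k$-level concentrator location problem*. Offline guarantees that are exponential in $k$ were given by Kantor & Peleg [10] and by Drexl [6]. An important special case is the metric Steiner tree problem with bounded depth, for whose spanning version Althaus et al. [4] gave an $O(\log n)$-approximation algorithm.

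We study the online problem, whose two extreme cases are classical. The case $k=1$ is the online facility location problem of Meyerson [11], for which Fotakis [7] showed that the optimal ratio is $\Theta(\log n/\log\log n)$. With no bound on the depth, we obtain the online Steiner tree problem, for which Imase & Waxman [9] showed that it is $\Theta(\log n)$. Umboh [13] obtained deterministic $O(\log n)$ ratios for several related problems, including connected facility location.

We are not aware of tight bounds between these extremes. General methods for online network design [3, 5] have guarantees that depend on the size of the whole network. Hop-constrained tree embeddings [8, 14] do not need the triangle inequality, but they relax the bound on the depth.

We show that every level changes the answer. For fixed $k$, the optimal ratio is
$$\Theta\bigl(\log n/\log^{(k+1)}n\bigr).$$
This suggests that the ratio should level off at $\log n$, but for deterministic algorithms it does not. We give a deterministic algorithm whose ratio, for all $k$, is
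$$O\left(\log n\cdot\frac{\log\log n}{\log\log\log n}\right),$$
and we prove a matching deterministic lower bound for every $k\ge(\log n)^{2/3}$. The proof also shows that a bound on the depth makes the online metric Steiner tree problem strictly harder for deterministic algorithms.

Our algorithm follows Fotakis [7] in opening a facility once nearby clients have accumulated enough cost. Here each client divides a single budget among all the levels, so that the losses on different levels do not multiply. Our lower bounds nest the shrinking request sequences of [7, 11]. The second of them also borrows an idea from Meyerson's parking permit problem [12]: the offline solution may choose afterwards the level on which to invest.

## 2 The online k-level concentrator location problem

Let $(V,d)$ be a finite metric space. For $t=1,\dots,k$, let $F^t$ be a nonempty set of facilities on level $t$. Each facility $v$ is located at a point of $V$ and has an opening cost $f_v\ge0$; several facilities may share a location. These data are known in advance. A *link* joins facilities on consecutive levels, or joins a client to a facility on level $k$. Its cost is the distance between its ends.

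Clients arrive at points of $V$. When client $j$ arrives, the algorithm must open facilities and buy links so that there is a path $v_1,\dots,v_k,j$ with each $v_t\in F^t$ open. Nothing is ever refunded. We write $\mathrm{OPT}$ for the offline optimum. An algorithm is *$\rho(n)$-competitive* if its (expected) cost is at most $\rho(n)\,\mathrm{OPT}$ on every fixed sequence of at most $n$ clients. Logarithms are to base 2, and asymptotic statements refer to $n\to\infty$.

In the *online bounded-depth Steiner tree problem*, a root is given, and terminals arrive at distinct points of $V$. Edges must be bought so that each terminal has a path of at most $k+1$ edges to the root. To model this, let every $F^t$ be a copy of $V$, let $f_v$ be the distance to the root on level 1, and let $f_v=0$ on the other levels. Links between copies of a point are free, so the two optima are equal. Any algorithm for this concentrator instance therefore solves the Steiner instance with no larger ratio.

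For $v\in F^k$, let $m(v)=0$. For $v\in F^t$ with $t<k$, let
$$m(v)=\min_{u\in F^{t+1}}\{d(v,u)+f_u+m(u)\},$$
and let $s(v)$ attain the minimum. The facilities $s(v),s(s(v)),\dots$ and the links leading to them form the *tail* of $v$, which costs $m(v)$. For a point $x$, let
$$e(x,v)=d(x,v)+m(v),\qquad \mu_t(x)=\min_{v\in F^t}\{f_v+e(x,v)\}.$$
By the triangle inequality,
$$f_{s(v)}+e(x,s(v))\le e(x,v).\tag{1}$$

Our algorithm maintains a set $S$ of *installed* facilities, initially empty. An installed facility is open, is connected to level 1, and has had its tail bought. Define
$$g_0(x)=\mu_1(x),\qquad g_t(x)=\min\Bigl\{g_{t-1}(x),\ \min_{v\in S\cap F^t}e(x,v)\Bigr\}.$$
The functions $\mu_t$ and $g_t$ are 1-Lipschitz in $x$ and nonincreasing in $t$, and (1) implies that
$$g_{t-1}(x)\ge\mu_t(x).\tag{2}$$
The current *price* of $v\in F^t$ is $\pi(v)=f_v+m(v)+g_{t-1}(v)$.

**Lemma 1** *A new client $j$ can be served at cost at most $2g_k(j)$, and a facility $v$ can be installed at cost at most $2\pi(v)$.*

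**Proof:** Let $x$ be a point and let $t\ge1$. If $g_t(x)=e(x,u)$ for an installed facility $u$ on level at most $t$, then the level-$t$ facility among $u$ and its tail is within distance $g_t(x)$ of $x$. Otherwise $g_t(x)=f_u+e(x,u)$ for some $u\in F^1$, and the same holds once we pay at most $g_t(x)$ for $u$ and its tail. In both cases, $x$ can be linked to a connected facility on level $t$ at total cost at most $2g_t(x)$.

Taking $t=k$ proves the first claim. To install $v$, we open it, buy its tail, and, unless $v\in F^1$, link it in this way to the preceding level. ■

For the analysis, fix an optimal solution, which we may take to be a forest. For a facility $v$ in it, let $w_v$ be $f_v$ plus the length of its link to the preceding level, if any. Let $w_j$ be the length of the link of client $j$. These weights sum to $\mathrm{OPT}$. If the path of $j$ is $v_1,\dots,v_k$, let
$$Y_t(j)=w_j+\sum_{l>t}w_{v_l},\qquad t=0,\dots,k.$$
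Both $d(j,v_t)$ and $m(v_t)$ are at most $Y_t(j)$. Hence
$$e(j,v_t)\le2Y_t(j),\qquad \mu_t(j)\le2Y_{t-1}(j),\qquad g_0(j)\le2Y_0(j)\le2\,\mathrm{OPT}.\tag{3}$$

## 3 The algorithm

We first give the part of the algorithm that is common to both upper bounds. We then choose its parameters for fixed $k$, and finally for arbitrary $k$.

We may assume that an upper bound $n$ on the number of clients is known. Otherwise, we start with a constant bound, and square it and restart on the later clients whenever it is reached. Each ratio $\rho$ that we prove satisfies $\rho(n^2)/\rho(n)\to2$, so this loses only a constant factor. Our algorithms pay nothing if $\mathrm{OPT}=0$, so we also assume that $\mathrm{OPT}>0$.

**Description of the algorithm.** We call the algorithm *Deposit*. It keeps a number of *accounts*, each labeled by a pair $(t,M)$, where $t$ is a level and $M\ge16$. Each client $j$ records numbers $\delta_t(j)$ and makes deposits in the accounts. A deposit of $j$ in account $(t,M)$ is *available* to $v\in F^t$ if it has not been spent and
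$$e(j,v)\le\delta_t(j)/M.$$
When client $j$ arrives, we do the following.

1. Make the preparatory installations described later. For fixed $k$, this step is omitted.
2. While some $v\notin S$ has deposits totaling at least $\pi(v)$ available in one account, install $v$ and mark those deposits as spent.
3. Record $\delta_t(j)=g_t(j)$ for $t=0,\dots,k$, let $\alpha_j=\delta_k(j)$, and serve $j$ as in Lemma 1.
4. Make the deposits of $j$. Each is at most $\alpha_j$, and their sum is at most $2\alpha_j$.

By Lemma 1, steps 2 and 3 cost at most $6\sum_j\alpha_j$ in total. All our bounds on this sum come from the next lemma.

**Lemma 2** *Consider an account $(t,M)$, a facility $v\in F^t$, and numbers $r,R>0$. Let $X$ be a set of clients such that, for each $j\in X$,*
$$e(j,v)\le\delta_t(j)/M,\qquad r\le\delta_t(j)\le r\sqrt M,\qquad \delta_{t-1}(j)\le R.$$
*Then the deposits of $X$ in this account total at most $f_v+3R$.*

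**Proof:** Let $j$ be the last client of $X$, and consider the moment at which $j$ reaches step 3. Suppose that the deposit of an earlier $j'\in X$ has been spent on a facility $u$. Then
$$\delta_t(j)\le e(j,u)\le d(j,v)+d(v,j')+e(j',u)\le3r/\sqrt M<r,$$
a contradiction. Thus all earlier deposits of $X$ are available to $v$.

Since $e(j,v)<\delta_t(j)$, the facility $v$ is not installed. Step 2 has ended, so those deposits total less than
$$\pi(v)\le f_v+e(j,v)+\delta_{t-1}(j)\le f_v+2R.$$
The deposit of $j$ itself is at most $\alpha_j\le R$. ■

Clients with $\alpha_j<\mathrm{OPT}/n$ contribute at most $\mathrm{OPT}$ to $\sum_j\alpha_j$, and we ignore them when bounding this sum. By (3), every other client satisfies
$$\mathrm{OPT}/n\le\delta_t(j)\le2\,\mathrm{OPT},\qquad t=0,\dots,k.\tag{4}$$
For these clients, let $\lambda_t(j)=\delta_t(j)/Y_t(j)$, which is infinite if $Y_t(j)=0$. Notice that $\lambda_0(j)\le2$. We omit the argument $j$ when the client is clear, and we write $H=\lceil\log n\rceil$.

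**A fixed number of levels.** Let $M_0=1$ and $M_t=(\log^{(k+1-t)}n)^{1/2}$ for $t=1,\dots,k$. We take the bound $n$ large enough that $M_1\ge16$. Each client $j$ deposits $\alpha_j/k$ in each account $(t,M_t)$.

**Theorem 3** *For each fixed $k$, this version of* Deposit *runs in polynomial time and is $O(\log n/\log^{(k+1)}n)$-competitive for metric $k$-level concentrator location.*

**Proof:** Step 2 installs each facility at most once, so the running time is polynomial.

Clients with $\lambda_k\le2M_k$ have $\alpha_j\le2M_kw_j$, and contribute at most $2M_k\mathrm{OPT}$. Assign every other client to the facility $v_t$ on its optimal path, where $t$ is the first level with $\lambda_t>2M_t$.

Fix $v\in F^t$, and let $T_v$ be the total weight of $v$ and its descendants in the optimal forest. A client assigned to $v$ satisfies $e(j,v)\le\delta_t/M_t$ and $\delta_{t-1}\le2M_{t-1}T_v$. By (4), these clients can be split into $O(H/\log M_t)$ groups to which Lemma 2 applies. Each group contributes $O(kM_{t-1}T_v)$. The values $T_v$ on one level sum to $\mathrm{OPT}$, so
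$$\sum_j\alpha_j=O\Bigl(M_k+kH\sum_{t=1}^k\frac{M_{t-1}}{\log M_t}\Bigr)\mathrm{OPT}.$$
The term for $t=1$ is $2/\log^{(k+1)}n$. For $t\ge2$ we have $\log M_t=M_{t-1}^2/2$, so the term is $2/M_{t-1}\le2/M_1$, which is of lower order. Finally, $M_k=\sqrt{\log n}$. ■

**Preparatory installations.** When $k$ is large, a client cannot afford a useful deposit on every level. Step 1 limits the number of levels that need one. For the rest of this section, $n\ge4$, and $M$ is the least power of 4 that is at least $\max\{256,(\log H)^{1/3}\}$.

Define
$$b_0(x)=g_0(x),\qquad b_t(x)=\max\{\mu_t(x),\,b_{t-1}(x)/M\}.$$
These functions do not depend on $S$. They are 1-Lipschitz in $x$ and nonincreasing in $t$.

In step 1, client $j$ examines, in decreasing order, the integer powers $r$ of 2 with $g_0(j)/(8n)\le r<g_0(j)$. If no earlier *$r$-center* is within distance $r$ of $j$, then $j$ becomes an $r$-center. In that case, let $t$ be the least index with $b_t(j)\le3r$. If $t$ exists and is positive, we install a facility attaining $\mu_t(j)$.

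Call $j$ *active* if $\alpha_j\ge g_0(j)/n>0$. Call level $t\ge1$ *slack* for $j$ if $\delta_t(j)>4\mu_t(j)$.

**Lemma 4** *Step 1 costs $O(MH)\,\mathrm{OPT}$ in total. An active client has at most $(H+2)/\log M$ slack levels.*

**Proof:** Once $j$ has examined $r$, the following holds for every $t$:
$$b_t(j)\le2r\quad\text{implies}\quad g_t(j)\le4r.\tag{5}$$
Indeed, some $r$-center $c$ is within distance $r$ of $j$. It has $b_t(c)\le3r$, and therefore $g_t(c)\le3r$. Statement (5) is also trivially true if $r\ge g_0(j)$.

Suppose that an $r$-center $c$ installs $v\in F^t$. Then $b_{t-1}(c)\le3Mr$, so (5), applied with $2Mr$, gives $g_{t-1}(c)\le8Mr$. Hence
$$\pi(v)\le\mu_t(c)+g_{t-1}(c)\le3r+8Mr.$$

To count the $r$-centers, regard each weight $w$ as the length of the edge above its node in the optimal forest, and join the top edges at an artificial root. The path from an $r$-center $c$ to this root has length $Y_0(c)\ge g_0(c)/2>r/2$. Distinct $r$-centers are more than $r$ apart, so the initial segments of length $r/2$ of their paths are disjoint. There are thus at most $\min\{n,2\,\mathrm{OPT}/r\}$ $r$-centers. Summing over $r<2\,\mathrm{OPT}$ proves the first claim.

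Now let $j$ be active, and let $r$ be the largest power of 2 with $4r<\delta_t$. Client $j$ examined $r$, so (5) gives $b_t>2r\ge\delta_t/4$. On a slack level we therefore have $b_t>\mu_t$, which means that $b_t=b_{t-1}/M$. Since $b_k>\alpha_j/4\ge b_0/(4n)$, the second claim follows. ■

**The deposits for arbitrary $k$.** Inactive clients deposit nothing. For an active client, let
$$h_t=\lfloor\log(\delta_{t-1}/\delta_t)\rfloor,\quad t=1,\dots,k,\qquad h_0=h_{k+1}=0.$$
Call level $t$ *improvable* if $e(j,v)\le\delta_t/16$ for some $v\in F^t$. Let
$$a_t(j)=h_{t-1}+h_t+h_{t+1}+(\log M)\,[t\text{ is slack}]+[t\text{ is improvable}],$$
where a bracket is 1 if its condition holds and 0 otherwise. Client $j$ deposits $a_t(j)\alpha_j/(8H)$ in each of the two accounts $(t,16)$ and $(t,M)$.

We check that $\sum_ta_t(j)\le8H$, as step 4 requires. First, $\sum_th_t\le H$, and Lemma 4 bounds the number of slack levels. On an improvable level that is not slack, we have $\mu_t\ge\delta_t/4\ge\mu_1/(4n)$. If also $t<k$, then (1) gives $\mu_{t+1}\le\delta_t/16\le\mu_t/4$. There are thus at most $H/2+2$ such levels, and
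$$\sum_ta_t(j)\le3H+(H+2)+(H+2)/8+H/2+2\le8H.$$

For a set $X$ of active clients that meets the conditions of Lemma 2 for either account, we obtain
$$\sum_{j\in X}a_t(j)\,\alpha_j\le8H(f_v+3R).\tag{6}$$

**Theorem 5** *This version of* Deposit *runs in polynomial time and is $O(\log n\,\log\log n/\log\log\log n)$-competitive for metric $k$-level concentrator location. The constant is independent of $k$.*

**Proof:** Step 1 examines $O(H)$ scales per client, so the running time is again polynomial. We shall prove that
$$\sum_j\alpha_j=O\Bigl(HM^2+\frac{H\log H}{\log M}\Bigr)\mathrm{OPT}.\tag{7}$$
The theorem then follows from Lemma 4 and the choice of $M$.

Inactive clients contribute at most $2\,\mathrm{OPT}$, and clients with $\lambda_k<2M$ contribute at most $2M\,\mathrm{OPT}$. For each remaining client, let $t_0$ be the last index with $\lambda_{t_0}\le64$, and let $t_1$ be the first later index with $\lambda_{t_1}\ge256$. Thus
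$$\lambda_t>64\ \text{ for all }t>t_0,\qquad \lambda_{t-1}<256\ \text{ for }t_0<t\le t_1.\tag{8}$$
In particular, $e(j,v_t)<\delta_t/32$ for all $t>t_0$. Call the client *gradual* if $w_{v_t}<Y_t$ for all $t$ with $t_0<t\le t_1$.

A *band* is an interval whose endpoints differ by a factor of 2. Unless stated otherwise, we apply (6) to the account with parameter 16, one band of values $\delta_t$ at a time.

*Gradual clients.* For $t_0<t\le t_1$ we have $Y_{t-1}<2Y_t$, and so $\delta_t>32Y_{t-1}\ge16\mu_t$. All these levels are slack, so there are at most $H$ of them. Moreover,
$$\sum_{t_0<t\le t_1}\frac{w_{v_t}}{Y_t}\ \ge\ \ln\frac{Y_{t_0}}{Y_{t_1}}\ \ge\ \ln\frac{\lambda_{t_1}}{\lambda_{t_0}}\ \ge\ \ln4>1.$$
The terms that are at least $1/(2H)$ therefore sum to at least $1/2$. For each such term, charge $2\alpha_jw_{v_t}/Y_t$ to $v_t$. These charges cover $\alpha_j$.

The clients that charge a facility $v\in F^t$ have $w_v<Y_t\le2Hw_v$, so their values $Y_t$ lie in $O(\log H)$ bands. If $R\le Y_t<2R$, then
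$$64R<\delta_t\le\delta_{t-1}<1024R,\qquad f_v<2R,\qquad a_t\ge\log M.$$
By (6), the values $\alpha_j$ of these clients sum to $O(HR/\log M)$, and their charges to $v$ sum to $O(Hw_v/\log M)$. Summing over the bands and over $v$ gives the second term of (7).

*The other clients.* For each of these, fix a level $t$ with $t_0<t\le t_1$ and $w_{v_t}\ge Y_t$, and assign the client to $v_t$. Consider the clients assigned to one facility $v\in F^t$, and write $w=w_v$. By (8), they satisfy
$$\delta_{t-1}\le512w,\qquad e(j,v)<\delta_t/32,\qquad a_t\ge1.$$
Let $\mu=\mu_t(v)$, and let $v'\in F^t$ attain this minimum. Then $\mu\le f_v+m(v)\le2w$ and $|\mu_t(j)-\mu|<\delta_t/32$. We place each client in the first of the following six cases that applies.

*Case 1: $\delta_t\ge32\mu$ and $\delta_{t-1}\le w/H$.* Here $e(j,v')\le\delta_t/32+\mu\le\delta_t/16$ and $f_{v'}\le\mu\le w/H$. Apply (6) to $v'$ with $R=w/H$. By (4) there are $O(H)$ bands, so these clients contribute $O(Hw)$.

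For a client not in Case 1, let $\theta=\mu/2$ if $\delta_t<32\mu$, and let $\theta=w/H$ otherwise. We claim that $\delta_{t-1}\ge\theta$. For the first value this follows from (2), since
$$\delta_{t-1}\ge\mu_t(j)\ge\mu-\delta_{t-1}/32.$$
For the second it holds because Case 1 does not apply. For the second value we also have $\mu_t(j)\le\delta_t/16$, so level $t$ is slack. We treat the two values of $\theta$ separately, which costs a factor of 2.

*Case 2: $\delta_t>\theta/M^2$.* Apply (6) to $v$ with $R=512w$. For the first value of $\theta$ there are $O(\log M)$ bands, and $a_t\ge1$. For the second there are $O(\log H)$ bands, and $a_t\ge\log M$. The contribution is $O(H\log M+H\log H/\log M)\,w$.

For the clients still left, let $i=i(j)=\lfloor\log(\theta/\delta_t)\rfloor$. By (4) and the inequalities $\theta\le w$ and $\theta\le\delta_{t-1}$,
$$2\log M\le i\le H,\qquad h_t\ge i.\tag{9}$$

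*Case 3: $\lambda_t\ge2M$.* Now $e(j,v)\le\delta_t/M$, so we can use the account $(t,M)$. Let $L=\frac12\log M$, and group the clients by $q=\lfloor i/L\rfloor$, which lies between 1 and $H$. Within a group, $\delta_t$ varies by a factor of at most $\sqrt M$, and $a_t\ge qL$. The contribution is
$$\sum_{q=1}^HO\Bigl(\frac{Hw}{qL}\Bigr)=O\Bigl(\frac{H\log H}{\log M}\Bigr)w.$$

In the remaining cases $\lambda_t<2M$, and therefore $t<k$.

*Case 4: $h_{t+1}\ge Mi$.* Here $a_t\ge Mi$. Applying (6) to $v$ for each value of $i$ bounds the contribution by
$$\sum_{i=1}^HO\Bigl(\frac{Hw}{Mi}\Bigr)=O\Bigl(\frac{H\log H}{M}\Bigr)w.$$

*Case 5: $\delta_{t+1}\ge32Y_t$.* By (1) and (3),
$$f_{s(v)}+e(j,s(v))\le2Y_t\le\delta_{t+1}/16.$$
We also have $\delta_t<2MY_t\le M\delta_{t+1}$ and $a_{t+1}\ge h_t\ge1$. Apply (6) to $s(v)$ on level $t+1$. The clients with $r\le\delta_{t+1}<2r$ contribute $O(HMr)$. Summing over the powers of 2 with $r\le512w$ gives $O(HMw)$.

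*Case 6: all other clients.* We group these by their next optimal facility $u=v_{t+1}$. Since $64Y_{t+1}<\delta_{t+1}<32Y_t$, we have $w_u\le Y_t<2w_u$, and hence
$$64w_u<\delta_t<4Mw_u.$$
Let $i^*$ be the least value of $i(j)$ in the group. The values $i(j)$ in the group differ by at most $\log M$, so by (9) they are at most $2i^*$. Since Case 4 does not apply, $h_{t+1}<2Mi^*$. Thus the values $\delta_{t+1}$ lie in $O(Mi^*)$ bands.

On the other hand, $a_{t+1}\ge h_t\ge i^*$. Applying (6) to $u$, with $R=4Mw_u$, bounds the contribution of each band by $O(HMw_u/i^*)$. The group therefore contributes $O(HM^2w_u)$.

Each $u$ has only one parent $v$, and the weights sum to $\mathrm{OPT}$. Adding up the cases proves (7). ■

## 4 Lower bounds

We prove both lower bounds for the bounded-depth Steiner tree problem. By Section 2, they carry over to concentrator location. We may assume that the algorithm buys only edges of one path of at most $k+1$ edges to the current terminal, since it can postpone all other purchases. The *depth* of a point is the least number of bought edges on a path from it to the root.

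**Tasks and credits.** The metric space consists of all strings of a sufficiently large length over a sufficiently large alphabet. Two distinct strings whose longest common prefix has length $l$ are at distance $2^{-l}$. This is an ultrametric: $d(x,z)\le\max\{d(x,y),d(y,z)\}$.

A *fresh $r$-neighbor* of $z$ is a point at distance $r$ from $z$ that is at distance at least $r$ from the root, from all points chosen earlier, and from the ends of all bought edges. All distances that we use will be powers of 2. Their range and the number of points used will be bounded in advance, so fresh neighbors always exist.

Let $K\ge4$ be a power of 2. The adversary runs nested *tasks*. A task has a *rank* $t$, an *anchor* $z_0$, and a *price* $p$. It is *intact* as long as every point of depth less than $t$ is at distance at least $p$ from its anchor. Depths never increase, so a task cannot become intact again.

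A task of rank $k+1$ presents one terminal at a fresh $(p/K)$-neighbor of its anchor. A task of smaller rank also has a *ratio* $\sigma$, a power of 2 with $2\le\sigma\le K$, and proceeds in phases. At the start of phase $i=1,2,\dots$, it sets
$$p_i=\frac{p}{K\sigma^{i-1}}$$
and chooses a fresh $p_i$-neighbor $z_i$ of $z_{i-1}$, called the *center* of the phase. It then runs one or more subtasks in succession, each with rank $t+1$, anchor $z_i$, and price $p_i$. The first of these is intact when it starts.

The ultrametric inequality gives two facts.

* All points chosen within a task are within distance $p/K$ of its anchor.
* All points chosen within a subtask of price $p_i$ are within distance $p_i/\sigma$ of the last center of the task.

A phase is *closed* if, when it ends, the task is intact but its last subtask is not. A task earns $p$ for each closed phase. A task of rank $k+1$ earns $p$ if it is intact after its terminal has been served. The *credit* of a task is the total earned by it and its descendants.

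**Lemma 6** *The cost of the algorithm is at least half of the total amount earned.*

**Proof:** Suppose that phase $i$ of a task of rank $t$ and price $p$ is closed. Some point $x$ of depth at most $t$ then satisfies $d(x,z_i)<p_i$. Since $z_i$ was fresh, $x$ is not the root, and all edges at $x$ were bought during this phase.

The predecessor of $x$ on a path with fewest edges from the root has depth less than $t$. It is therefore at distance at least $p$ from the anchor, whereas $x$ is within distance $p/K$. So an edge of length at least $p$ was bought during the phase. The same argument applies to the terminal of a task of rank $k+1$ that earns $p$.

Charge each amount earned to the edge so found. The charges to one edge come from distinct tasks that were all running when it was bought. Their prices decrease geometrically, and none exceeds the length of the edge. Hence they sum to at most twice that length. ■

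**Theorem 7** *For each fixed $k$, every randomized online algorithm for the Steiner tree problem with depth bound $k+1$ has competitive ratio $\Omega(\log n/\log^{(k+1)}n)$, even in ultrametrics. The same holds for $k$-level concentrator location.*

**Proof:** Let $\sigma_k=K$. For $t=k,\dots,2$, let $\sigma_{t-1}$ be the least power of 2 that is at least $\max\{2,\log\sigma_t\}$. Let $\sigma_0=1$. A task of rank $t\le k$ has ratio $\sigma_t$, has $K/\sigma_{t-1}$ phases, and runs exactly $\sigma_t^{\,i}$ subtasks in phase $i$. We start with one task of rank 1 and price 1, anchored at distance 1 from the root. This task is always intact.

To make the sequence independent of the algorithm, choose each new point uniformly among the points at the prescribed distance. If the alphabet is large enough, then all choices are fresh with probability at least $1/2$. Suppose that they are.

We claim that a task of rank $t$ and price $p$ that is intact at its end has credit at least $Kp/\sigma_{t-1}$. This is true for $t=k+1$. For smaller $t$, each phase is either closed, and earns $p$, or all its subtasks stay intact. In the latter case, by induction, their credits total at least
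$$\sigma_t^{\,i}\cdot Kp_i/\sigma_t=p.$$
This proves the claim, so the algorithm pays at least $K/2$ by Lemma 6. Its expected cost is thus at least $K/4$.

For an offline solution, join the last center, or the terminal, of each task to the last center of its parent, using the root for the first task. The edge for a task of rank $t$ and price $p$ has length at most $p/\sigma_{t-1}$. The corresponding bounds for its subtasks sum to
$$(K/\sigma_{t-1})(p/K)=p/\sigma_{t-1}.$$
Each rank therefore costs at most 1, and $\mathrm{OPT}\le k+1$ for every outcome of the random choices.

Finally, the logarithm of the number of terminals is at most
$$\sum_{t=1}^k\Bigl(1+\frac{K\log\sigma_t}{\sigma_{t-1}}\Bigr)\le K(\log\sigma_1+2k)=O(K\log^{(k)}K).$$
We can thus take $K=\Theta(\log n/\log^{(k+1)}n)$. ■

**An adaptive adversary.** Let $N$ be a large integer, and set
$$k=3N^2,\qquad \gamma=(\ln N)/16,\qquad \ell=\lceil6\log N\rceil,\qquad K=2^\ell.$$
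Let $Q$ be the least power of 2 that is at least $8\ell\gamma$, and write $s_i=N+i$. We use five types of tasks, three of which carry a *budget* $B$. Every task of rank $k+1$ just presents a terminal, whatever its type.

| Type | Ratio | Subtasks in phase $i$ | Stopping rule |
|---|---|---|---|
| buffer$(B)$ | $K$ | slow$(B)$ if $B\ge4N^2$; otherwise final | credit $\ge p$ |
| slow$(B)$ | $Q$ | fast$(\lfloor s_i/\ell\rfloor,\,B-s_i)$ | credit $\ge8\gamma Bp$, or rule (10) below |
| fast$(h,B)$ | $K$ | buffer$(B)$ | credit $\ge Kp$, or $h$ phases closed |
| final | $K$ | pad | credit $\ge4\gamma N^2p$ |
| pad | $K$ | pad | credit $\ge p$ |

For a slow task, let $A_i$ be the total credit of the buffers two ranks below it in phase $i$. Let $I_i$ be the amount earned in that phase by the task itself and by its fast subtasks themselves. Its credit is $\sum_i(A_i+I_i)$. It stops on closing phase $q$ if
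$$\sum_{i\le q}I_i\ \ge\ \frac2B\sum_{i\le q}s_iA_i.\tag{10}$$
Informally, (10) says that the algorithm has invested too readily in this task and its subtasks. If (10) keeps failing, then the algorithm has waited too long, and the offline solution will invest here instead.

We start with a buffer$(N^3)$ of rank 0 and price 1, anchored at the root. It is always intact. After each terminal is served, we proceed as follows.

* If all running tasks are intact, then the task of rank $k+1$ *finishes*.
* Otherwise, we *abort* the running task of least rank that is not intact, together with its running descendants. This ends and closes the current phase of its parent.

Whenever control returns to a task from one of its subtasks, it tests its stopping rule. If the rule is met, the task finishes. If not, it starts another subtask, in a new phase if the preceding one has closed.

Every finished task has credit at least its price. Every phase contains at most one aborted subtask. Buffers and pads have only one phase.

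**Lemma 8** *A slow task has at most $N^2$ phases, and the adversary presents $2^{O(N^3\log\log N)}$ terminals.*

**Proof:** Suppose that (10) fails for each of the first $q$ phases of a slow task. The numbers $1/s_i$ are positive and decreasing, so summation by parts gives
$$\sum_{i\le q}\frac{I_i}{s_i}\le\frac2B\sum_{i\le q}A_i.\tag{11}$$
If $q=N^2$ and all these phases are closed, then the left-hand side is at least $p\sum_{i\le N^2}1/(N+i)\ge p\ln N$. The credit is then at least $8\gamma Bp$, and the task stops. This proves the first claim.

It follows that $s_i\le2N^2\le B/2$ in every slow task, so budgets stay positive. Along a chain of nested tasks, the budget falls by more than $N$ every three ranks. Hence every chain reaches a final task before rank $k$.

For large $N$, a task continues only while its credit is less than $Kp$. It therefore has at most $K$ phases, and at most $Kp/p_i+1\le2K^2\sigma^{i-1}$ subtasks in phase $i$.

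Consider the product of the factors $\sigma^{i-1}$ along a chain. A slow task in phase $i$ and its fast subtask together contribute at most $(2Q)^{s_i}$, and these numbers $s_i$ sum to at most $N^3$. The final task contributes at most $K^{4\gamma N^2}$. Buffers and pads contribute 1. The number of terminals is thus at most
$$(2K^3)^{k+1}\,(2Q)^{N^3}\,K^{4\gamma N^2}=2^{O(N^3\log\log N)}.\qquad■$$

We next decide where the offline solution invests. The *weight* of a final task is its price. The weight of a slow task is its price plus $1/Q$ times the sum of the prices of its subtasks. A *cover* of a task is a set of slow and final tasks, chosen among it and its descendants, such that each of its terminals lies within exactly one of them.

**Lemma 9** *A buffer$(B)$ with credit $A$ has a cover of weight at most $A/(\gamma B)+2P/K$, where $P$ is the sum of the prices of this buffer and all buffers below it.*

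**Proof:** We use induction from the deepest buffers upward. Consider a subtask with price $p$ and credit $A'$. We show that it has a cover of weight at most $A'/(\gamma B)$, plus $2/K$ times the prices of the buffers below it, plus $2p$ if it was aborted. This suffices, because at most one subtask is aborted, and $p$ is $1/K$ times the price of the buffer.

A final task covers itself. If it finished, then $A'\ge4\gamma N^2p\ge\gamma Bp$, as required.

Now consider a slow task. Suppose first that (10) holds at its end, with $q$ its last phase. Take the union of the covers of the buffers two ranks below it. Apart from the terms with $2/K$, its weight is at most
$$\sum_i\frac{A_i}{\gamma(B-s_i)}\le\frac1{\gamma B}\sum_i\Bigl(1+\frac{2s_i}B\Bigr)A_i\le\frac{A'}{\gamma B}.$$

Otherwise (10) fails for every phase, so (11) holds. We let the task cover itself, and we bound the prices of its subtasks in three classes.

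* The aborted ones total at most $\sum_ip_i\le p$.
* Those whose credit reached $K$ times their price total at most $A'/K$.
* Any other subtask in phase $i$ closed $\lfloor s_i/\ell\rfloor\ge s_i/(2\ell)$ phases. By (11), these total at most $2\ell\sum_iI_i/s_i\le4\ell A'/B$.

Since $K\ge8\gamma B$ and $Q\ge8\ell\gamma$, the weight is at most
$$2p+\frac{A'}K+\frac{4\ell A'}{QB}\le2p+\frac58\cdot\frac{A'}{\gamma B}.$$
This is the required bound if the task was aborted. If it finished, then $A'\ge8\gamma Bp$, and so $2p\le A'/(4\gamma B)$. ■

**Theorem 10** *For all sufficiently large $n$, there is a $k\le(\log n)^{2/3}$ such that every deterministic online algorithm for the Steiner tree problem with depth bound $k+1$ has competitive ratio $\Omega(\log n\,\log\log n/\log\log\log n)$, even in ultrametrics. For metric concentrator location, the same bound holds for every $k\ge(\log n)^{2/3}$.*

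**Proof:** Let $A\ge1$ be the credit of the initial buffer. The algorithm pays at least $A/2$.

Let $P_t$ be the total price of the tasks of rank $t$. The finished ones contribute at most $A$. The aborted subtasks of a task of price $p$ have total price at most $2p/K\le p/2$. Thus $P_0\le A$ and $P_{t+1}\le A+P_t/2$, so all prices together are at most $2(k+2)A$.

Take the cover of the initial buffer given by Lemma 9, and buy the following edges.

1. For each task above the cover, join every center to the anchor. By induction from the root, the anchor of such a task of rank $t$ has depth at most $t$.
2. For each task in the cover, join its last center to the anchor of its parent. The parent is a buffer, so the length of this edge is at most the price of the task. The center gets depth at most the rank of the task.
3. For each subtask of a slow task in the cover, join its last center to the last center of that slow task. The length is at most $1/Q$ times the price of the subtask.
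4. For every other task below the cover, add one edge from each of its centers, or from its terminal. If its parent was treated in item 2 or 3, then the parent has ratio $K$, and these edges go to the last center of the parent. Otherwise they go to the anchor of the task.

In items 2–4, each point that is connected gets depth at most the rank of its task. In particular, every terminal has depth at most $k+1$.

Items 2 and 3 cost at most the weight of the cover. Each edge in items 1 and 4 has length at most $1/K$ times the price of its task. All phases of a task except possibly the last are closed, so these edges cost at most $(A+\sum_tP_t)/K$. Since $K\ge N^6$, for large $N$ we obtain
$$\mathrm{OPT}\le\frac{A}{\gamma N^3}+O\Bigl(\frac{kA}K\Bigr)\le\frac{2A}{\gamma N^3}.$$

The competitive ratio is therefore $\Omega(N^3\log N)$. By Lemma 8, we may take $N^3=\Theta(\log n/\log\log\log n)$. Then $k=3N^2\le(\log n)^{2/3}$, which proves the first claim.

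For the second claim, put additional levels above level 1, each consisting of one free facility at the root, and make all other facilities free. The links from the root now play the role of the former opening costs. ■

## 5 Discussion

The adversary of Theorem 10 reacts to each purchase, so the proof does not apply to randomized algorithms. We do not know whether randomization gives a ratio of $O(\log n)$ for all $k$. If it does, then it helps by an unbounded factor, which by Theorems 3 and 7 it cannot do for any fixed $k$.

Our bounds also leave open the exact ratio when $k$ grows with $n$ but much more slowly than $(\log n)^{2/3}$. Somewhere in this range, the deterministic ratio passes from below $\log n$ to above it.

Finally, the objective studied here charges only for facilities and for building links, whereas that of [1] charges for facilities and for shipping. It would be useful to know whether the same ratios can be achieved when all three costs are present.
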